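# A short proof of asymptotic normality for quantile regression in the single-index coefficient model

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao, Zhang, Lv and Liu (2017) estimate the index of the single-index coefficient model by alternating minimization of an average check loss, and state that the estimator is root-$n$ normal. We prove a corrected form of their theorem without any Bahadur representation. The first-order conditions of the local fits make the index score orthogonal, after which Bernstein's inequality and convexity suffice. The proof covers their whole range of bandwidths $h$ and uses no trimming. It assumes a Lipschitz conditional error density, four conditional moments of the covariates and a regular design. The initial value must be within $o_p(h^{1/2})$ of the truth or, under one more smoothness condition, merely consistent. A correction is unavoidable, because the printed Hessian is always singular and the printed covariance can be wrong for dependent covariates.

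**Keywords** Single-index coefficient model · Quantile regression · Asymptotic normality · Orthogonal score · Alternating minimization

## 1 Introduction

The single-index coefficient model (Xia et al. 1999) relates a response $Y$ to covariates $X\in\mathbb R^p$, $p\ge2$, and $Z=(1,Z_1,\dots,Z_{d-1})^T$ through

$$Y=g(X^T\theta)^TZ+\varepsilon,\qquad P(\varepsilon<0\mid X,Z)=\tau\in(0,1).\tag{1}$$

The function $g$ and the index $\theta$ are unknown, with $|\theta|=1$ and $\theta_1>0$. Zhao, Zhang, Lv and Liu (2017), henceforth ZZLL, introduced the minimizing average check loss estimator (MACLE) of $\theta$. Their main result, Theorem 1, is its asymptotic normality.

MACLE descends from the minimum average variance method of Xia et al. (2002) and from its quantile versions for $d=1$ (Wu et al. 2010; Kong and Xia 2012). The proofs of ZZLL and of Kong and Xia follow the same plan. They derive Bahadur expansions of the local intercepts and slopes, with explicit bias terms. They then substitute these into the criterion for the index and reduce the resulting multiple sums.

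Other estimators for (1) and related models were studied by Jiang and Qian (2016), Ma and He (2016), Zhao, Lian and Liang (2017) and Li and Lv (2018). The last two papers analyse spline estimators by projection. The density-weighted projection used below appears in Li and Lv (2018, Sect. 2.2).

Our proof never expands the local fits. Each fit satisfies an exact first-order condition, so any linear function of $Z$ can be subtracted from its contribution to the index score at no cost. After the right subtraction, the errors of the fit, including its bias, enter only through products of small quantities. Rates of convergence are then enough.

The principle of solving an orthogonalized equation is classical (Newey 1994; van der Vaart 1998, Sect. 25.8). We also borrow localization by convexity from Hjort and Pollard (1993), the control of subgradients by difference quotients from Niemiro (1992), and the view of the algorithm as a contraction from Xia (2006) and Kong and Xia (2012). What we add is the direct argument for MACLE that comes from applying these ideas in each kernel window.

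The statement in ZZLL needs two repairs.

- Their Hessian annihilates $\theta$, so their condition A.8, that it be positive definite, never holds. It has to be inverted on $\theta^\perp$.
- Their proof treats $X$ and $Z$ as independent given the index, and the error density at zero as a function of the index alone. Their covariance is correct in that setting (Corollary 1) but not in general (Example 1). We impose neither restriction.

Our regularity conditions are also not literally theirs, and Remark 2 lists the differences. In particular, for an initial value that is consistent with no rate we use a smoothness condition that they do not state.

Section 2 recalls the estimator and Sect. 3 states the results. The conditions and the proof of the theorem are in the Appendix.

## 2 Estimation methodology

Let $(X_i,Z_i,Y_i)$, $i\le n$, be an i.i.d. sample from (1). Write $\psi(e)=\tau-I(e<0)$, $\rho(e)=e\psi(e)$, $X_{ij}=X_i-X_j$ and $K_h=K(\cdot/h)/h$. For a unit vector $\vartheta$, put

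$$\omega_{ij}=K_h(X_{ij}^T\vartheta)\Big/\sum_lK_h(X_{lj}^T\vartheta).$$

The algorithm of ZZLL is as follows.

- **Step 1.** For each $j$, let $(a_j,b_j)$ minimize
$$\sum_i\omega_{ij}\,\rho\{Y_i-(a+bX_{ij}^T\vartheta)^TZ_i\}.\tag{2}$$
- **Step 2.** With the same weights, let $\vartheta^\circ$ minimize over $z\in\mathbb R^p$
$$\frac1n\sum_{j,i}\omega_{ij}\,\rho\{Y_i-(a_j+b_jX_{ij}^Tz)^TZ_i\}.\tag{3}$$
Rescale $\vartheta^\circ$ to a unit vector $\vartheta^{\rm new}$ with positive first coordinate.
- **Step 3.** Iterate $\vartheta\mapsto\vartheta^{\rm new}$ from an initial unit vector $\theta^{(0)}$ to obtain $\theta^{(1)},\theta^{(2)},\dots$.

**Remark 1** In their definition (6) and in their proof, ZZLL instead minimize (3) over $\{|z|=1,\ z_1>0\}$. We treat both the free and the constrained form of Step 2. Ties may be broken arbitrarily, and $\theta^{(0)}$ may depend on the sample.

## 3 Asymptotic properties

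Let $U=X^T\theta$, and let $f_0=f(0\mid X,Z)$ be the conditional density of $\varepsilon$ at zero. For $b\in\mathbb R^d$ define

$$W(u)=E(f_0ZZ^T\mid U=u),\qquad \Gamma(u,b)=E(f_0Xb^TZZ^T\mid U=u)\,W(u)^{-1},$$

$$V(u,b)=XZ^Tb-\Gamma(u,b)Z.\tag{4}$$

Thus $V(u,b)$ is the residual of the $f_0$-weighted regression of $XZ^Tb$ on $Z$ given $U=u$, and

$$E\{f_0V(u,b)Z^T\mid U=u\}=0.\tag{5}$$

Put $V=V(U,g'(U))$, $\mathcal G=E(f_0VV^T)$ and $\mathcal G_0=E(VV^T)$. Since $\theta^T\Gamma(u,b)=ub^T$, we have $\theta^TV=0$. A subscript $i$ denotes evaluation at the $i$th observation, and $A^+$ is the Moore–Penrose inverse of $A$. Let

$$S_n=\frac1n\sum_i\psi(\varepsilon_i)V_i.$$

**Theorem 1** *Assume conditions C.1–C.8 of the Appendix, and either*

*(a) $\theta^{(0)}-\theta=o_p(h^{1/2})$, or*

*(b) $\theta^{(0)}-\theta=o_p(1)$ and C.9 holds.*

*Then there is a constant $c_0$ such that, for either form of Step 2,*

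$$\sup_{k\ge c_0\log n}|\theta^{(k)}-\theta-\mathcal G^+S_n|=o_p(n^{-1/2}).\tag{6}$$

*Hence, if $\hat\theta$ is a limit point of the iterates, or an iterate with $k\ge c_0\log n$,*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{\mathcal L}N\{0,\ \tau(1-\tau)\,\mathcal G^+\mathcal G_0\mathcal G^+\}.\tag{7}$$

Case (a) includes every initial value with error $O_p(n^{-1/8})$. Convergence of the algorithm is not assumed.

**Corollary 1** *Suppose in addition that $X$ and $Z$ are independent given $U$, and that $f_0$ is a function of $U$. Then (7) holds with the matrices of ZZLL, $\mathcal G_0=E\mathcal D$ and $\mathcal G=E(f_0\mathcal D)$, where*

$$\mathcal D=g'(U)^TE(ZZ^T\mid U)g'(U)\,\tilde X\tilde X^T,\qquad \tilde X=X-E(X\mid U).$$

Indeed, in this case $\Gamma(u,b)=E(X\mid U=u)b^T$. So $V=\tilde XZ^Tg'(U)$ and $E(VV^T\mid U)=E(\mathcal D\mid U)$. Here $f_0$ stands for the factor that ZZLL write as $f_Y(q_\tau(X,Z)\mid X^T\theta)$ and use as the error density at zero. Note that $\theta^T\tilde X=0$ always, which is why their A.8 fails.

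**Example 1** Let $T_1,T_2,T_3$ be uniform on $[-1,1]$ and $\varepsilon$ standard normal, all independent. Take $\tau=1/2$ and

$$X=(T_1,(1-T_1^2)T_2)^T,\quad Z=(1,T_2+T_3)^T,\quad\theta=(1,0)^T,\quad g(u)=(u,0)^T.$$

For $\vartheta$ near $\theta$, the map $T_1\mapsto X^T\vartheta$ is a bijection onto $[-\vartheta_1,\vartheta_1]$ with derivative bounded away from zero. Its inverse is smooth jointly with $(\vartheta,T_2)$. Changing variables therefore gives C.2, C.5 and C.9. Conditions C.3, C.4 and C.7 are immediate.

Here $V=(0,(1-U^2)(T_2-T_3)/2)^T$, so C.8 holds. The nonzero entry of $\mathcal G_0$ is $4/45$, whereas that of $E\mathcal D$ is $8/45$. The asymptotic variance of $\hat\theta_2$ is thus twice the value given by the formula of ZZLL with generalized inverses.

## Appendix

Let $\Theta$ be a closed neighbourhood of $\theta$ in the unit sphere. All bounds in the following conditions are uniform over $\vartheta\in\Theta$.

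- **C.1** $K$ is a symmetric Lipschitz density with compact support.
- **C.2** $X$ has compact support $\Xi$. The support of $X^T\vartheta$ is an interval $I_\vartheta$, on which its density $f_\vartheta$ is Lipschitz and bounded away from zero and infinity.
- **C.3** $g$ has a Lipschitz derivative.
- **C.4** The conditional density $f(e\mid X,Z)$ of $\varepsilon$ is bounded and Lipschitz in $e$, uniformly in $(X,Z)$.
- **C.5** $E(|Z|^4\mid X^T\vartheta=u)$ is bounded. If $\phi$ is $f_0ZZ^T$ times a product of at most two coordinates of $X$, then $E(\phi\mid X^T\vartheta=u)$ is Lipschitz in $(\vartheta,u)$ on $\{u\in I_\vartheta\}$.
- **C.6** $h\asymp n^{-\nu}$ with $1/6<\nu<1/4$.
- **C.7** $W(u)$ is invertible for $u\in I_\theta$.
- **C.8** $\mathcal G$ is positive definite on $\theta^\perp$.
- **C.9** (Case (b) only.) For $a\in\mathbb R^d$, $B\in\mathbb R^{d\times p}$ and $u\in I_\vartheta$, the function
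$$\Phi(\vartheta,u,a,B)=E[Z\psi\{Y-(a+BX)^TZ\}\mid X^T\vartheta=u]$$
has partial derivatives $\Phi_u$ and $\Phi_a$ that are jointly continuous in all arguments.

**Remark 2** These conditions compare with A.1–A.8 of ZZLL as follows.

- C.1 and C.6 are A.1 and A.6. C.2 is A.2, read uniformly in $\vartheta$ and with interval supports. C.3 holds when the second derivative in A.3 is bounded.
- C.4 replaces A.4. The latter concerns $Y$ given the index, and can hold even when $\varepsilon\equiv0$.
- C.5 and C.7 are A.5 and A.7 for the weighted and mixed moments that occur in the Hessian. ZZLL list no fourth moment, but they apply their Lemma 2 to terms quadratic in $Z$, which requires more than four.
- C.8 is the satisfiable form of A.8.
- C.9 asks, as A.4 does, for smoothness of a conditional law in the index, but it is an additional assumption. We do not know whether case (b) holds without it.

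Rescale $K$ to have support in $[-1,1]$, and extend $g$ linearly beyond $I_\theta$. Fix a deterministic sequence $\eta_n\to0$, and assume that either $\eta_n^2=o(h)$ or C.9 holds. Write

$$\Delta=\vartheta-\theta,\quad t=|\Delta|,\quad \ell=t+n^{-1/2},\quad \delta_n=\{\log n/(nh)\}^{1/2},\quad r=h^2+\delta_n.$$

The symbols $O$ and $o$ are meant in (outer) probability. They are **uniform** over unit vectors $\vartheta$ with $t\le\eta_n$, over all other parameters and indices, and over all choices of minimizers and subgradients. Data-dependent values may therefore be substituted. By C.6,

$$r=o(h),\qquad hr\le r^2/h=o(n^{-1/2}),\qquad n^{1/4}\delta_n^2=o(n^{-1/2}).\tag{8}$$

We start with two standard facts.

**Lemma 1** *Let $G_1,\dots,G_n$ be independent random real functions on a subset of $[-A,A]^q$, each $n^A$-Lipschitz and bounded in absolute value by $M\ge1$. Put $\varsigma(\lambda)^2=n^{-1}\sum_iEG_i(\lambda)^2$. With probability at least $1-1/n$, for all $\lambda$,*

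$$\Big|\frac1n\sum_i\{G_i(\lambda)-EG_i(\lambda)\}\Big|\le C_{A,q}\Big\{\varsigma(\lambda)\sqrt{\frac{\log n}n}+\frac{M\log n}n\Big\}.$$

*Proof* For fixed $\lambda$, Bernstein's inequality bounds the left side by $\varsigma\sqrt{2y/n}+2My/n$ with probability at least $1-2e^{-y}$. Take $y$ to be a large multiple of $\log n$, and use a union bound over an $n^{-A-1}$-net of polynomial size. Passing to the nearest net point changes the left side and $\varsigma$ by at most $2/n$. □

**Lemma 2** *Let $L$ be convex, let $c,\epsilon>0$ and let $R>2\epsilon/c$. Suppose that $y^T\nabla\ge c|y|^2-\epsilon|y|$ whenever $|y|\le R$ and $\nabla\in\partial L(y)$. Then $L(y)\le L(0)$ implies $|y|\le2\epsilon/c$.*

*Proof* Integration along rays gives $L(y)-L(0)\ge c|y|^2/2-\epsilon|y|$ for $|y|\le R$. The set $\{L\le L(0)\}$ is convex and contains $0$, so the claim follows. □

We shall apply Lemma 2 with $R=R_n=(\eta_n+r)^{1/2}$.

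**Kernel windows.** For $x\in\Xi$ put $u=x^T\theta$ and

$$w=\frac{(X-x)^T\vartheta}h,\qquad\omega_i=\frac{K(w_i)}{\sum_lK(w_l)},\qquad E_x\phi=\frac{E\{K(w)\phi\}}{EK(w)},\qquad\bar w=E_xw.$$

A subscript $j$ means that $x=X_j$. The expectation $E_j$ integrates over a new observation, with all sample quantities held fixed.

Let $\hat f(z)=n^{-1}\sum_iK_h(X_i^T\vartheta-z)$. By Lemma 1, $\hat f=E\hat f+O(\delta_n)$. By C.1 and C.2, $E\hat f$ is bounded everywhere and bounded away from zero on $I_\vartheta$. It equals $f_\vartheta(z)+O(h)$ when $[z-h,z+h]\subset I_\vartheta$. In particular, $w$ has a bounded density under $E_x$, so $\mathrm{Var}_x(w)$ is bounded away from zero.

Call $j$ *interior* if $X_j^T\vartheta$ is at least $2h$ from the ends of $I_\vartheta$. As $\hat f=O(1)$, only $O(nh)$ indices are not interior. For interior $j$, the symmetry of $K$ gives $\bar w_j=O(h)$. Also, $\omega_{i+}=\sum_j\omega_{ij}$ is a weighted mean of the ratios $\hat f(X_i^T\vartheta)/\hat f(X_j^T\vartheta)$ over those $j$ with $|X_{ij}^T\vartheta|\le h$. Hence

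$$\frac1n\sum_j|\bar w_j|=O(h),\qquad\omega_{i+}=O(1),\qquad\omega_{i+}=1+O(h)\ \text{ for interior }i.\tag{9}$$

For the functions $\phi$ in C.5,

$$E_x(\phi\mid w)=E(\phi\mid U=u)+O(h+t).\tag{10}$$

Every fit in Steps 1 and 2 has the form

$$q_\gamma=Z^T\{g(u)+hg'(u)w\}+D^T\gamma,\qquad D^T\gamma=Z^T\{\alpha+\beta w+B(X-x)\}.$$

Here $\gamma=(\alpha,\beta,B)$, and $D$ lists the entries of $Z$, $wZ$ and $Z(X-x)^T$. Put $m=q_\gamma-g(U)^TZ$, so that $Y-q_\gamma=\varepsilon-m$, and put $\mu=|\gamma|+t+h^2$. Since $U=u+hw-(X-x)^T\Delta$, for $|w|\le1$ we have

$$m=D^T\gamma+Z^T\{k(w)+g'(u)(X-x)^T\Delta\}+O\{t(h+t)|Z|\},\tag{11}$$

where $k(w)=g(u)+hg'(u)w-g(u+hw)=O(h^2)$. Thus $m=O(\mu|Z|)$, and C.4 and C.5 give

$$E_x\{D\psi(\varepsilon-m)\mid w\}=-E_x(f_0Dm\mid w)+O(\mu^2).\tag{12}$$

The next lemma serves both steps of the algorithm.

**Lemma 3** *For $|\gamma|\le1$ and any $s_i\in\partial\rho(\varepsilon_i-m_i)$,*

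$$N:=\sum_i\omega_iD_i\psi(\varepsilon_i)=O(\delta_n),\tag{13}$$

$$\sum_i\omega_iD_is_i=N-E_x(f_0Dm)+O\{\mu(h+\mu)\}+o(n^{-1/2}).\tag{14}$$

*If $\gamma=O(\eta_n+r)$, then also*

$$\sum_i\omega_i(w_i-\bar w)Z_is_i=-\mathrm{Var}_x(w)\,W(u)\beta+o(h+|\beta|).\tag{15}$$

*Proof* With probability tending to one, $\max_i|Z_i|\le n^{1/4}$. We may therefore multiply the summands below by $I(|Z|\le n^{1/4})$, which changes their means by $O(n^{-3/4})$. They are then Lipschitz in $(\vartheta,x,\gamma)$ with a constant polynomial in $n$, and bounded by $M=O(n^{1/4}/h)$. By (8), the last term in Lemma 1 is $o(n^{-1/2})$.

Let $\xi$ be a coordinate of $D$ or of $-D$. Lemma 1 applied to $h^{-1}K(w)\xi\psi(\varepsilon)$ gives (13).

By convexity, $\xi s\le n\{\rho(e+\xi/n)-\rho(e)\}$ for $s\in\partial\rho(e)$. Taking $e=\varepsilon-m$ gives

$$h^{-1}K(w)\xi\{s-\psi(\varepsilon)\}\le G:=h^{-1}K(w)\xi\int_0^1\{\psi(\varepsilon-m+z\xi/n)-\psi(\varepsilon)\}\,dz.$$

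The integrand vanishes unless $|\varepsilon|\le|m|+|\xi|/n$, so $EG^2=O(\mu/h)$. Also $EG=E\{h^{-1}K(w)\xi\psi(\varepsilon-m)\}+O(1/n)$, which is $O(\mu)$.

Apply Lemma 1 to $G$ for both signs of $\xi$, and use $\delta_n\sqrt\mu\le h\mu+\delta_n^2/h$. Then divide by $\hat f(x^T\vartheta)$, whose relative error is $O(\delta_n)=O(h)$. This yields

$$\sum_i\omega_iD_is_i=N+E_x\{D\psi(\varepsilon-m)\}+O(h\mu)+o(n^{-1/2}).\tag{16}$$

With (12), this proves (14).

For (15), the terms in (16) other than the expectation are $o(h)$. It therefore suffices to show that, for some $A_0$ not depending on $w$,

$$E_x\{Z\psi(\varepsilon-m)\mid w\}=A_0-wW(u)\beta+o(h+|\beta|).\tag{17}$$

If $\eta_n^2=o(h)$, then $\mu(h+\mu)=o(h)$, and (17) follows from (10)–(12). Under C.9, the left side of (17) is

$$\Phi\big(\vartheta,\ x^T\vartheta+hw,\ g(u)+\alpha-Bx+\{hg'(u)+\beta\}w,\ B\big).$$

At $(\theta,u,g(u),0)$ we have $\Phi_a=-W(u)$. Differentiating $\Phi(\theta,u,g(u),0)\equiv0$ gives $\Phi_u=W(u)g'(u)$ there. By uniform continuity on compact sets, the $w$-derivative of the last display is

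$$h\Phi_u+\Phi_a\{hg'(u)+\beta\}=-W(u)\beta+o(h+|\beta|).$$

Integrating in $w$ gives (17). □

**Lemma 4** *The fits of Step 1 satisfy*

$$\gamma_j:=\big(a_j-g(U_j),\ h\{b_j-g'(U_j)\},\ 0\big)=O(t+r),\qquad b_j-g'(U_j)=o(1).$$

*There are subgradients $s_{ij}$ of $\rho$ at the residuals of these fits such that*

$$\sum_i\omega_{ij}s_{ij}Z_i=\sum_i\omega_{ij}s_{ij}w_{ij}Z_i=0\quad\text{for every }j,\tag{18}$$

$$\Psi:=\frac1n\sum_{j,i}\omega_{ij}s_{ij}X_{ij}Z_i^Tb_j=S_n-\mathcal G\Delta+o(\ell).\tag{19}$$

*Proof* Regard (2) as a function of $y=(\alpha,\beta)$. By (10), (11), (13) and (14), its subgradients on $|y|\le R_n$ equal

$$\big[E_j\{(1,w)^T(1,w)\}\otimes W(U_j)\big]y+o(|y|)+O(t+r).$$

The matrix is uniformly positive definite, so Lemma 2 gives $\gamma_j=O(t+r)$. Equations (18) are the first-order conditions. They make the left side of (15) vanish, whence $\beta_j=o(h)$, that is, $b_j-g'(U_j)=o(1)$.

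Now comes the key step. For fixed $j$, the vectors $X_{ij}Z_i^Tb_j$ and $V_i(U_j,b_j)$ differ by $\{\Gamma(U_j,b_j)-X_jb_j^T\}Z_i$. So (18) gives the exact identity

$$\Psi=\frac1n\sum_{j,i}\omega_{ij}s_{ij}V_i(U_j,b_j).$$

As $V(U_j,b_j)$ is a linear function of $D$ with bounded coefficients, (14) and (8) give

$$\Psi=\frac1n\sum_{j,i}\omega_{ij}\psi(\varepsilon_i)V_i(U_j,b_j)-\frac1n\sum_jE_j\{f_0V(U_j,b_j)m\}+o(\ell).\tag{20}$$

*The second sum in (20).* By (11),

$$m=Z^T\{k_j(w)+g'(U_j)X^T\Delta\}+O\{t(h+t)|Z|\}$$

for a function $k_j=O(t+r)$, which contains both the error of the local fit and the smoothing bias. By (5) and (10), $k_j$ contributes only $O\{(h+t)(t+r)\}=o(\ell)$. By the same two equations and $b_j-g'(U_j)=o(1)$, the remaining terms contribute $E(f_0VV^T\mid U=U_j)\Delta+o(\ell)$. By the law of large numbers, the average over $j$ is $\mathcal G\Delta+o(\ell)$.

*The first sum in (20).* Since $V(u,b)$ is linear in $b$, (13) shows that replacing $b_j$ by $g'(U_j)$ costs $O\{\delta_n(t+r)/h\}=o(\ell)$. After this replacement the sum is $S_n+n^{-1}\sum_i\psi(\varepsilon_i)\zeta_i$, where

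$$\zeta_i=\sum_j\omega_{ij}V_i(U_j,g'(U_j))-V_i$$

depends only on $\vartheta$ and the covariates.

The functions $g'(u)$ and $\Gamma(u,g'(u))$ are Lipschitz, and $U_i-U_j=O(h+t)$ whenever $\omega_{ij}\ne0$. By (9), $\zeta_i=O\{(h+t)|Z_i|\}$ for interior $i$, and $\zeta_i=O(|Z_i|)$ for the other $O(nh)$ indices. The Cauchy–Schwarz inequality then gives $n^{-1}\sum_i|\zeta_i|^2=O(t^2+h^{1/2})$.

The lower bound on $\hat f$ makes the $\zeta_i$ Lipschitz in $\vartheta$ with a polynomial constant. Applying Lemma 1 conditionally on the covariates, we get

$$\frac1n\sum_i\psi(\varepsilon_i)\zeta_i=O\Big\{(t+h^{1/4})\sqrt{\frac{\log n}n}+\frac{\log n}{n^{3/4}}\Big\}=o(\ell).$$

This proves (19). □

Given $U$, let $X'$ be a copy of $X$ that is conditionally independent of $(X,Z)$, and set

$$H=E[f_0\{Z^Tg'(U)\}^2(X-X')(X-X')^T].$$

Then $H\theta=0$. Given $(U,X')$, the vector $(X-X')Z^Tg'(U)$ is $V$ plus a linear function of $Z$. Hence (5) implies $H\ge\mathcal G$.

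**Lemma 5** *For either form of Step 2, $\vartheta^{\rm new}=\vartheta+H^+(S_n-\mathcal G\Delta)+o(\ell)$.*

*Proof* Let $P=I-\theta\theta^T$. Write $z=(1+\sigma/h)\vartheta+v$ with $v\in\theta^\perp$, and regard (3) as a convex function $L$ of $y=(v,\sigma)$. In window $j$, the fit is that of Step 1 plus $J^Ty$, where

$$J=Z^Tb_j\,\big(P(X-X_j),\ w\big).$$

Its parameter is $\gamma_j+(0,\sigma b_j,b_jv^T)$.

Apply (14) at this parameter and at $\gamma_j$, subtract, and use (18). For $|y|\le R_n$, every subgradient of $L$ equals

$$\frac1n\sum_jE_j(f_0JJ^T)\,y-(P\Psi,0)+o(|y|+\ell).$$

By (9), (10), Lemma 4 and the law of large numbers, the matrix is $\mathrm{diag}(H,\chi)+o(1)$, where

$$\chi=\frac1n\sum_j\mathrm{Var}_j(w)\,b_j^TW(U_j)b_j.$$

Condition C.8 forces $E|g'(U)|^2>0$, so $\chi$ is bounded away from zero with probability tending to one. By (19), the subgradients are therefore

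$$\big(Hv-S_n+\mathcal G\Delta,\ \chi\sigma\big)+o(|y|+\ell).\tag{21}$$

In both forms of Step 2 the point $z=\vartheta$ is feasible. As $S_n-\mathcal G\Delta=O(\ell)$, Lemma 2 confines $\{L\le L(0)\}$, and hence the minimizer, to $y=O(\ell)$. We claim that at the minimizer

$$Hv=S_n-\mathcal G\Delta+o(\ell),\qquad\sigma=o(h).\tag{22}$$

*Free form.* Zero is a subgradient, so (21) gives the first claim. The $\sigma$-coordinate of the first-order condition reads

$$\frac1n\sum_jb_j^T\sum_i\omega_{ij}w_{ij}Z_is'_{ij}=0,$$

where the $s'_{ij}$ are subgradients at the new residuals. By (13) and (14), $\sum_i\omega_{ij}Z_is'_{ij}=o(1)$. So by (9), replacing $w_{ij}$ with $w_{ij}-\bar w_j$ costs $o(h)$. Now (15), with $\beta=\beta_j+\sigma b_j$ and $\beta_j=o(h)$, gives $\chi\sigma=o(h+|\sigma|)$. Thus $\sigma=o(h)$.

*Constrained form.* The constraints and $v=o(1)$ force $\sigma/h=o(1)$. By the Lagrange multiplier rule (Clarke 1983, Theorem 6.1.1), a finite convex function with a local minimum on the sphere at $\vartheta^\circ$ has a subgradient $\lambda\vartheta^\circ$ there. In the coordinates $(v,\sigma)$ this subgradient is $(\lambda P\vartheta^\circ,\ \lambda\vartheta^T\vartheta^\circ/h)$. It is $O(\ell)$ by (21), so $\lambda=O(h\ell)$. Its first component is therefore $o(\ell)$, which proves (22).

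In both cases $\vartheta^{\rm new}$ is the normalization of $\vartheta+v/(1+\sigma/h)=\vartheta+v+o(\ell)$. This vector has norm $1+O(\ell^2)$, because $\vartheta^Tv=\Delta^Tv$. The lemma follows from (22). □

**Proof of Theorem 1** Choose $\eta_n\to0$ with $|\theta^{(0)}-\theta|+n^{-1/2}=o_p(\eta_n)$. In case (a), choose it so that also $\eta_n^2=o(h)$.

Put $e(\vartheta)=P\Delta-\mathcal G^+S_n\in\theta^\perp$. Since $\Delta=P\Delta+O(t^2)$, we have $\ell=O(|e(\vartheta)|+n^{-1/2})$. Lemma 5 becomes

$$e(\vartheta^{\rm new})=(I-H^+\mathcal G)\,e(\vartheta)+o(|e(\vartheta)|+n^{-1/2}).$$

On $\theta^\perp$ we have $0<\mathcal G\le H$, so $I-H^+\mathcal G$ is a strict contraction for the norm $\|e\|=(e^THe)^{1/2}$. Hence there are a constant $\kappa\in(0,1)$ and $\epsilon_n=o_p(n^{-1/2})$ such that, with probability tending to one,

$$\|e(\vartheta^{\rm new})\|\le\kappa\|e(\vartheta)\|+\epsilon_n\qquad\text{whenever }t\le\eta_n.$$

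As long as the preceding iterates lie in this ball,

$$\|e(\theta^{(k)})\|\le\kappa^k\|e(\theta^{(0)})\|+\epsilon_n/(1-\kappa).\tag{23}$$

The right side is $o_p(\eta_n)$ uniformly in $k$. Lemma 5 also gives $\theta^{(k)}-\theta=o(1)$, so

$$|\theta^{(k)}-\theta|\le2|P\theta^{(k)}|\le2|e(\theta^{(k)})|+2|\mathcal G^+S_n|<\eta_n.$$

By induction, on one event of probability tending to one, all iterates stay in the ball and (23) holds for every $k$.

Take $c_0=1/\{2\log(1/\kappa)\}$. For $k\ge c_0\log n$ we have $\kappa^k\le n^{-1/2}$, so the right side of (23) is $o_p(n^{-1/2})$. This proves (6). Finally, $\psi(\varepsilon)V$ has mean zero and covariance $\tau(1-\tau)\mathcal G_0$, and the central limit theorem gives (7). □
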